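# The Cost of Non-adaptive Approximation of Functions of Few Linear Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wojtaszczyk proved that a function on $[0,1]^N$ which is uniformly within $\epsilon$ of an $s$-smooth function of $\ell$ unknown coordinates can be recovered with uniform error $O(\epsilon+L^{-s})$ from its values at $O(L^\ell\ln N)$ points fixed in advance. We show that this fails when the $\ell$ variables are unknown linear forms in $k$ of the coordinates, for every $k>\ell$, and we find the estimate which replaces it. Fix $\ell$, $k$ and $s$. For every deterministic non-adaptive algorithm using $KL^\ell$ points, $K\ge2$, the constant in the error estimate is at least of order $\ln(2+\ln L/\ln K)$. This order is attained whenever $K\ge C(\ln L)^{4\ell}(\ln N)^2$. In particular, for large $L$ a bounded constant requires $L^{\ell+\gamma}$ non-adaptive points, with $\gamma>0$ depending on the bound. Two adaptive rounds give a bounded constant with $O(L^\ell(\ln L)^{2\ell+1}\ln N)$ points.

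## 1 Introduction

Smoothness alone does not allow one to recover a function of many variables from a reasonable number of its values. A simple additional assumption is that the function is governed by a few variables, which the algorithm has to discover. Such functions do not form a convex set, so the general theorems limiting the power of adaption (see [13]) do not apply to them.

DeVore, Petrova and Wojtaszczyk [6] studied functions $f\in C([0,1]^N)$ which are equal to $g(x_{j_1},\dots,x_{j_\ell})$ (the exact case) or uniformly within $\epsilon$ of it (the approximate case). Their adaptive algorithms were cheaper than their non-adaptive ones. Wojtaszczyk [16] removed this difference. For $g$ of Hölder smoothness $s$ and $h=1/L$, his Theorem 5.3 uses $C(\ell)(L+1)^\ell\ln N$ points fixed in advance and gives a function $\hat f$ with

$$\|f-\hat f\|_{[0,1]^N}\le D\,(\epsilon+\|g\|_sh^s), \tag{1.1}$$

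where $D$ is independent of $L$ and $N$. In his closing section he points out that in applications the right variables need not be coordinates, and mentions ridge functions as an example.

We determine how much of his theorem survives this change. We replace $g(x_{j_1},\dots,x_{j_\ell})$ by $g(Ax)$, where $A$ is an unknown $\ell\times N$ matrix of norm at most one with at most $k$ non-zero columns. For $k=\ell$ this is the problem of [16]. For every $k>\ell$ the least constant $D$ achievable by a deterministic non-adaptive algorithm with $KL^\ell$ points satisfies

$$c\ln\Big(2+\frac{\ln L}{\ln K}\Big)\le D\le C\ln\Big(2+\frac{\ln L}{\ln K}\Big), \tag{1.2}$$

with $c$ and $C$ depending only on $\ell$ and $s$. The lower estimate holds for all $K\ge2$ (Theorem 5.1). The upper estimate holds for $K\ge C(k,\ell,s)(\ln L)^{4\ell}(\ln N)^2$ (Corollary 5.4). Thus the theorem of [16] breaks down as soon as one variable may be a combination of two coordinates, and it does so already for $\ell=1$ and $N=2$.

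The obstruction needs both the perturbation and the lack of adaption. For $k>\ell$, a fixed sufficiently large $D$ and $L\to\infty$, we obtain the following estimates for the number of points required for (1.1).

| | Exact | Approximate |
|---|---|---|
| Adaptive | at most $L^{\ell+o(1)}\ln N$ | at most $L^{\ell+o(1)}\ln N$ |
| Non-adaptive | at most $L^{\ell+o(1)}\ln N$ | between $L^{\ell+e^{-CD}}$ and $L^{\ell+e^{-cD}}\ln N$ |

Recovery of functions $g(Ax)$ has been studied extensively. Cohen, Daubechies, DeVore, Kerkyacharian and Picard [4] gave an adaptive algorithm for one form with non-negative coefficients. Fornasier, Schnass and Vybíral [10] gave randomized algorithms under a non-degeneracy assumption on the gradient. The lower estimates of Mayer, Ullrich and Vybíral [12] and of Doerr and Mayer [8] apply to adaptive and non-adaptive algorithms alike. Rajaraman, Han, Jiao and Ramchandran [14] show that adaption helps to locate a ridge direction in high dimension under random noise. We know of no earlier result in which adaption changes the exponent of $L$ in a fixed dimension, and of no earlier form of either estimate in (1.2).

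Both estimates concern the length of paths which move between sample points alternately along the level sets of two linear maps. Such paths are classical for fixed directions [7, 2]. For Boolean functions of few coordinates, Damaschke [5] (see also [3]) characterized non-adaptive identification by the connectedness of the corresponding bipartite graphs. In [16] the paths are short because unused coordinates are set to zero, so that one level set contains a whole grid of samples. We show that a small set cannot provide paths of bounded length for all pairs of directions, but that it can provide paths of doubly logarithmic length.

Section 2 contains the geometric and arithmetic facts behind (1.2). Section 3 describes the approximation problem and reduces it to estimating an oscillation along one direction. Section 4 treats adaptive algorithms and Section 5 non-adaptive ones. Section 6 contains remarks and open questions.

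### 1.1 Notation

Throughout, $1\le\ell<k\le N$ and $L\ge3$ are integers, $h=1/L$ and $s>0$. The letters $c$ and $C$ denote positive constants depending only on $\ell$ and $s$, while $C_k$ may also depend on $k$. Their values may change from line to line.

We write $|x|$ for the maximum norm of a vector and for the induced norm of a linear map. The number of elements of $X$ is $\#X$, and $\|\phi\|_X=\sup_X|\phi|$. A subset of $Q$ is $\delta$-dense if it comes within $\delta$ of every point of $Q$. All algorithms are deterministic, and their cost is the number of function values they use.

## 2 Combinatorial background

The constants in this section are absolute. Let $m\ge4$ be an integer, let $\kappa\ge1$, and put $\Theta_m=\{j/(2m):j=1,\dots,m\}$. For $S\subset\mathbb R$ let $\nu(S)$ be the number of intervals $[j,j+1)$, $j\in\mathbb Z$, which meet $S$.

The first lemma finds a direction in which no subset of a given set is compressed much more than in other directions. It is a discrete version of Kaufman's energy argument [11]. The idea that one choice of direction serves all subsets appears in Falconer and Mattila [9], who trace it to Marstrand.

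**Lemma 2.1.** *Let $Y\subset\{0,\dots,m\}^2$ and $\#Y\le\kappa m$. There is $\theta\in\Theta_m$ such that the form $\pi(y)=y_1+\theta y_2$ has the following property. If $Y'\subset Y$, $\alpha>0$ and $\nu(\pi Y')\le\alpha m$, then*

$$\nu(\lambda Y')\le C\kappa(\ln m)\,\alpha^{1/3}m$$

*for every linear form $\lambda$ with $|\lambda|\le2$.*

*Proof.* If $|v|\le m$, the proportion of $\theta\in\Theta_m$ with $|v_1+\theta v_2|<1$ is at most $10/(1+|v|)$. This is trivial for $|v|\le2$. If $|v|=|v_1|>2$, there is no such $\theta$. If $|v|=|v_2|>2$, these $\theta$ lie in an interval of length $2/|v|$, so their number is at most $4m/|v|+1\le5m/|v|$.

For $y\in Y$ put

$$U(y)=\sum_{y'\in Y}\frac1{1+|y-y'|},\qquad d(y)=\#\{y'\in Y:|\pi(y-y')|<1\}.$$

The average of $d(y)$ over $\theta$ is at most $10U(y)$. We can therefore fix $\theta$ so that

$$\sum_{y\in Y}\frac{d(y)}{U(y)}\le10\kappa m. \tag{2.1}$$

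Given $Y'$ and $\alpha$, let $\tau=\alpha^{-1/3}$. Split $Y'$ into the set $Y_1$ where $U\le\tau$ and the set $Y_2$ where $U>\tau$. Group the points of $Y_1$ according to the interval $[j,j+1)$ containing $\pi y$. There are at most $\alpha m$ groups, so the Cauchy–Schwarz inequality and (2.1) give

$$(\#Y_1)^2\le\alpha m\sum_{y\in Y_1}d(y)\le10\alpha\tau\kappa m^2.$$

Hence $\nu(\lambda Y_1)\le\#Y_1\le\sqrt{10\kappa}\,\alpha^{1/3}m$.

Let $Q(y,R)=\{x:|x-y|\le R\}$. We have

$$U(y)\le\sum_R\frac2R\,\#\big(Y\cap Q(y,R)\big),$$

where $R$ runs over the powers of two with $1\le R<2m$. So every $y\in Y_2$ is the centre of a square of some radius $R\ge1$ which contains at least $c\tau R/\ln m$ points of $Y$. By the Vitali covering lemma there is a disjoint subfamily of these squares whose threefold enlargements cover $Y_2$. By disjointness, the radii in this subfamily add up to at most $C\kappa m(\ln m)/\tau$. The image under $\lambda$ of $Q(y,3R)$ has length at most $12R$, so it meets at most $14R$ of the unit intervals. Thus $\nu(\lambda Y_2)\le C\kappa(\ln m)\alpha^{1/3}m$. ∎

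Iterating the lemma produces a difference of two ridge functions which is small on a given set.

**Proposition 2.2.** *There is an absolute constant $C_1\ge3$ with the following property. Let $X\subset[0,m]^2$ with $\#X\le\kappa m$, and let $J\ge1$ be an integer such that*

$$(C_1\kappa\ln m)^{3^J}\le m. \tag{2.2}$$

*Then there are forms $\pi_1(x)=x_1+\theta_1x_2$ and $\pi_2(x)=\theta_2x_1+x_2$ with $\theta_1,\theta_2\in\Theta_m$, and $C^\infty$ functions $\phi_1,\phi_2:\mathbb R\to[0,1]$, such that*

$$\|\phi_1\circ\pi_1-\phi_2\circ\pi_2\|_X\le\frac1J,\qquad\|\phi_1\circ\pi_1-\phi_2\circ\pi_2\|_{[0,m]^2}=1.$$

*The derivatives of $\phi_i$ of each order are bounded by a constant depending only on that order.*

*Proof.* Round the coordinates of the points of $X$ down to integers and call the resulting set $Y$. Lemma 2.1 gives $\pi_1$. With the two coordinates interchanged it gives $\pi_2$.

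Define a bipartite graph on $\{1,2\}\times\mathbb Z$ by joining $(1,j)$ to $(2,j')$ if some $y\in Y$ satisfies $|\pi_1y-j|\le3$ and $|\pi_2y-j'|\le3$. Take a set of at most $\alpha m$ vertices on side $i$. The points of $Y$ which produce edges at these vertices form a set $Y'$ with $\nu(\pi_iY')\le7\alpha m$. The number of neighbours is at most $7\nu(\pi_{3-i}Y')$. By Lemma 2.1 this is at most $B\alpha^{1/3}m$, where $B=C_1\kappa\ln m$ and $C_1$ is large enough.

By induction on $r$, at most $B^{3/2}m^{1-3^{-r}}$ vertices lie at distance $r$ from the vertex $(1,m)$. By (2.2), the number of vertices at distance less than $J$ is at most

$$mB^{3/2}\sum_{r=0}^{J-1}B^{-3^{J-r}}\le2B^{-3/2}m<\frac m2.$$

The segment $\{(m-\theta_1x_2,x_2):0\le x_2\le m\}$ lies in $[0,m]^2$, and $\pi_1=m$ on it. Its image under $\pi_2$ has length $(1-\theta_1\theta_2)m\ge3m/4$, so it contains at least $m/2$ integers. Hence the segment contains a point $x^*$ such that $\pi_2x^*$ is an integer and $(2,\pi_2x^*)$ is at distance at least $J$ from $(1,m)$.

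Let $a_i(j)$ be the minimum of $1$ and $J^{-1}$ times the distance, possibly infinite, from $(i,j)$ to $(1,m)$. Fix a $C^\infty$ function $\chi\ge0$ supported in $(-1,1)$ with $\sum_j\chi(\cdot-j)=1$, and put

$$\phi_i=\sum_{j\in\mathbb Z}a_i(j)\chi(\cdot-j).$$

These functions satisfy the required derivative bounds, and $\phi_1(\pi_1x^*)=0$, $\phi_2(\pi_2x^*)=1$.

Finally, let $x\in X$ be rounded to $y$. Then $\phi_i(\pi_ix)$ is a convex combination of numbers $a_i(j)$ with $|j-\pi_iy|\le3$. Every vertex involved on side 1 is adjacent to every vertex involved on side 2. So the two values differ by at most $1/J$. ∎

For the upper estimate we use slightly perturbed harmonic progressions. For an integer $t\ge7!$ let

$$Z_t=\Big\{\frac{t}{j+1/t}:j=t,t+1,\dots,3t\Big\}\subset[1/4,1].$$

Place the sparse progression $t\zeta\mathbb Z$ on a vertical line over each $\zeta\in Z_t$. The next lemma says that lines of every slope pass close to all these progressions at once. It is modelled on the lattice configurations which show that the Szemerédi–Trotter theorem [15] is sharp.

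**Lemma 2.3.** *For every $w\in\mathbb R$, every closed interval of length $t^3$ contains a number $u$ such that*

$$\operatorname{dist}(u+w\zeta,\ t\zeta\mathbb Z)\le1\quad\text{for all }\zeta\in Z_t.$$

*Proof.* The numbers $u=t^2a$ with $a\in\mathbb Z$ and $a\equiv-\lfloor w\rfloor\pmod t$ form a progression with difference $t^3$. For such $u$ and $\zeta=t/(j+1/t)$ we have

$$u+w\zeta=\zeta\,(taj+a+w),$$

and the number in brackets is within $1$ of $t\mathbb Z$. ∎

The set $Z_t$ has only $2t+1$ elements, but its short signed sums are much denser.

**Lemma 2.4.** *There is an absolute integer $H$ such that, for every $t\ge7!$, each $a\in[-2,2]$ is within $t^{-6}$ of a sum of at most $H$ terms $\pm\zeta$ with $\zeta\in Z_t$. Terms may be repeated.*

*Proof.* Let $\varphi(x)=t/(x+1/t)$ and let $\Delta$ be the forward difference with step one. Fix $0\le i\le6$ and put $b_j=(-1)^i\Delta^i\varphi(j)$ for $t\le j\le2t$. Each $b_j$ is a sum of $2^i$ terms $\pm\zeta$. For $j<2t$ the mean value theorem for differences gives $b_j-b_{j+1}=(i+1)!\,t\,\xi^{-i-2}$ with some $\xi\in[t,4t]$. Hence

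$$4^{-8}t^{-i-1}\le b_j-b_{j+1}\le7!\,t^{-i-1}.$$

So the numbers $b_t-b_j$ increase from $0$ to at least $4^{-8}t^{-i}$, with gaps at most $7!\,t^{-i-1}$.

Given a number in $[0,7!\,t^{-i}]$, subtract $b_t-b_{2t}$ as many times as possible, which is at most $7!\,4^8$ times. Then subtract one suitable $b_t-b_j$. The remainder lies in $[0,7!\,t^{-i-1}]$. Starting from $|a|$ and doing this for $i=0,\dots,6$ leaves at most $7!\,t^{-7}\le t^{-6}$. The number of terms used is bounded by an absolute constant. If $a<0$, reverse all signs. ∎

From now on $\Lambda=H+9$.

## 3 Approximation background

Write $s=p+\beta$ with $p\ge0$ an integer and $0<\beta\le1$. For $g\in C^p(\mathbb R^d)$ let $|g|_s$ be the largest of the Hölder constants of exponent $\beta$ of its partial derivatives of order $p$. Let $\|g\|_s$ be $|g|_s$ plus the largest of the uniform norms of its partial derivatives of orders $0,\dots,p$. The space $C^s(\mathbb R^d)$ consists of the functions with $\|g\|_s<\infty$.

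In dimensions at most $2\ell$ we have

$$|g(x)-g(y)|\le C\|g\|_s|x-y|^{\min(s,1)}. \tag{3.1}$$

If $S$ is an affine map between spaces of such dimensions, with linear part of norm $b\le1$, the chain rule gives

$$|g\circ S|_s\le Cb^s|g|_s,\qquad\|g\circ S\|_s\le C\|g\|_s. \tag{3.2}$$

Let $\mathfrak M$ be the set of $\ell\times N$ matrices $A$ with $|A|\le1$ and at most $k$ non-zero columns. For $A\in\mathfrak M$ and $g\in C^s(\mathbb R^\ell)$ put $I_Ag(x)=g(Ax)$. As in [6, 16] there are two cases.

**Exact case:** $f=I_Ag$ on $[0,1]^N$ for some $A\in\mathfrak M$ and $g\in C^s(\mathbb R^\ell)$.

**Approximate case:** $f\in C([0,1]^N)$ and $\|f-I_Ag\|_{[0,1]^N}\le\epsilon$ for some such $A$ and $g$ and some $\epsilon\ge0$.

An algorithm knows $\ell,k,s,N$ and $L$, but it is not given $A$, $g$ or $\epsilon$. We say that it *has constant $D$* if (1.1) holds for all $f,A,g,\epsilon$ as in the approximate case. We abbreviate

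$$\eta=\epsilon+\|g\|_sh^s.$$

We need a standard estimate.

**Lemma 3.1.** *There is $\delta_0=\delta_0(\ell,s)\in(0,1)$ with the following property. Let $d\le2\ell$, let $Q\subset\mathbb R^d$ be a cube of side $b$, and let $Y\subset Q$ be $\delta_0b$-dense in $Q$. Then for $\phi\in C^s(\mathbb R^d)$*

$$\|\phi\|_{3Q}\le C(\|\phi\|_Y+|\phi|_sb^s),$$

*where $3Q$ is the concentric cube of side $3b$.*

*Proof.* The Taylor polynomial $P$ of degree $p$ at the centre satisfies $\|\phi-P\|_{3Q}\le C|\phi|_sb^s$. By scaling and equivalence of norms, $\|P\|_{3Q}\le C\|P\|_Q$ and the Lipschitz constant of $P$ on $Q$ is at most $C\|P\|_Q/b$. For small $\delta_0$ the latter gives $\|P\|_Q\le2\|P\|_Y$. The claim follows. ∎

For a function $\gamma$ on $\mathbb R^\ell$ and $v\in\mathbb R^\ell$ define

$$\operatorname{osc}(\gamma,v)=\sup\{|\gamma(u+\sigma v)-\gamma(u)|:|u|\le3,\ |\sigma|\le1\}.$$

This quantity plays the role of the oscillation in [16, Proposition 5.1]. Put $\Gamma_0=[-\Lambda,\Lambda]^\ell\times\{0\}$.

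**Proposition 3.2.** *There is a family $\mathcal T$ of at most $C_k(\ln L)^{2\ell}\ln N$ affine maps $T:\mathbb R^\ell\times\mathbb R\to\mathbb R^N$, each with linear part of norm at most one and with $T([-\Lambda,\Lambda]^{\ell+1})\subset[0,1]^N$, which has the following property.*

*Let $f_i=I_{A_i}g_i$ with $A_i\in\mathfrak M$ and $g_i\in C^s(\mathbb R^\ell)$, $i=1,2$. Then there are $T\in\mathcal T$ and $v,w\in[-1,1]^\ell$ with $v_1=|v|$ such that the functions $G=(f_1-f_2)\circ T$ and $\gamma=f_1(T(\cdot,0))$ satisfy*

$$\gamma(u)-\gamma(u+\zeta v)=G(u+\zeta w,\zeta)-G(u+\zeta v,0) \tag{3.3}$$

*for all $u\in\mathbb R^\ell$ and $\zeta\in\mathbb R$, and*

$$\|f_1-f_2\|_{[0,1]^N}\le C\big(\|G\|_{\Gamma_0}+\operatorname{osc}(\gamma,v)+(\|g_1\|_s+\|g_2\|_s)h^s\big). \tag{3.4}$$

*Proof.* We compose maps from three families.

First, by [16, Proposition 2.1] there is a set of at most $C_k\ln N$ words of length $N$ over the alphabet $\{0,1,\xi_1,\dots,\xi_{2\ell}\}$ which shows every pattern on every set of at most $2k$ positions. Independent random words have this property with positive probability. Reading the $\xi_j$ as real variables turns each word into an affine map $\iota:\mathbb R^{2\ell}\to\mathbb R^N$ which sends $[0,1]^{2\ell}$ into $[0,1]^N$.

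Second, there is a finite family of invertible linear maps $O$ of $\mathbb R^{2\ell}$ such that, for any two $\ell$-dimensional subspaces $V_1,V_2$, some $O$ satisfies

$$O^{-1}V_i=\{(W_iz,z):z\in\mathbb R^\ell\},\qquad|W_i|<\tfrac12,\qquad i=1,2. \tag{3.5}$$

Indeed, for one pair we let $O$ map $\mathbb R^\ell\times\{0\}$ onto a common complement of $V_1$ and $V_2$, and then rescale $z$. The same $O$ serves all nearby pairs, and the space of pairs is compact. Scalar multiples of $O$ also satisfy (3.5), so we may assume $|O|\le1/\Lambda$. Choose $c_0=c_0(\ell)\in(0,1)$ such that $[-c_0,c_0]^{2\ell}\subset O([-1,1]^{2\ell})$ for every $O$ in the family.

Third, let $d(a)=\min(a,1-a)$. The intervals $[a-c_0d(a),a+c_0d(a)]$ with $a=h(1+c_0)^j\le1/2$, $j\ge0$, together with their mirror images, cover $[h,1-h]$. Taking products of the maps $x\mapsto a+d(a)x$, we obtain at most $C(\ln L)^{2\ell}$ affine maps $P$. Each sends $[-1,1]^{2\ell}$ into $[0,1]^{2\ell}$, and the sets $P([-c_0,c_0]^{2\ell})$ cover $[h,1-h]^{2\ell}$.

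Let $\mathcal T$ consist of all maps

$$T(y,\zeta)=\iota PO(\Pi y,\zeta e_j),$$

where $\Pi$ is a signed permutation matrix and $e_j$ is a coordinate vector of $\mathbb R^\ell$. This family has the stated size, norms and ranges.

Now let $F=f_1-f_2$, and let $|F|$ attain its maximum over $[0,1]^N$ at $x^*$. We may replace $x^*$ by a vertex of the polytope

$$\{x\in[0,1]^N:A_1x=A_1x^*,\ A_2x=A_2x^*\}.$$

There are $2\ell$ equations, so a vertex has at most $2\ell$ coordinates different from $0$ and $1$. Since $F$ depends on at most $2k$ coordinates, some $\iota$ satisfies $\|F\|_{[0,1]^N}=\|F\circ\iota\|_{[0,1]^{2\ell}}$. Every point of $[0,1]^{2\ell}$ lies in $3Q$ for a cube $Q\subset[h,1-h]^{2\ell}$ of side $h$. So Lemma 3.1 and (3.2) give, for some $P$,

$$\|F\|_{[0,1]^N}\le C\big(\|F\circ\iota P\|_{[-c_0,c_0]^{2\ell}}+(\|g_1\|_s+\|g_2\|_s)h^s\big). \tag{3.6}$$

The function $f_i\circ\iota P$ factors through an affine map into $\mathbb R^\ell$. It is therefore invariant under translations by some $\ell$-dimensional subspace $V_i$. Choose $O$ as in (3.5). Then

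$$f_i(\iota PO(y,z))=\gamma_i(y-W_iz),\qquad\text{where }\gamma_i=f_i(\iota PO(\cdot,0)).$$

Put $v^j=(W_1-W_2)e_j$. For $(y,z)\in[-1,1]^{2\ell}$ we pass from $y-W_1z$ to $y-W_2z$ by adding the vectors $z_jv^j$ one at a time, and we never leave $[-3,3]^\ell$. Thus

$$\|F\circ\iota PO\|_{[-1,1]^{2\ell}}\le\|\gamma_1-\gamma_2\|_{[-3,3]^\ell}+\sum_{j=1}^\ell\operatorname{osc}(\gamma_1,v^j). \tag{3.7}$$

Take the index $j$ of the largest summand. Choose $\Pi$ so that $v=\Pi^{-1}v^j$ satisfies $v_1=|v|$, and put $w=\Pi^{-1}W_1e_j$. This determines $T$, and $\gamma=\gamma_1\circ\Pi$. Now (3.4) follows from (3.6) and (3.7). Finally,

$$G(u+\zeta w,\zeta)=\gamma(u)-\gamma_2(\Pi(u+\zeta v)),\qquad G(u+\zeta v,0)=\gamma(u+\zeta v)-\gamma_2(\Pi(u+\zeta v)),$$

which gives (3.3). ∎

All our sample sets are obtained in the same way. Divide $[-\Lambda,\Lambda]^\ell$ into closed cubes of side $h$, called *cells*, and fix in each cell a $\delta_0h$-dense set of at most $C$ points. For $S\subset[-\Lambda,\Lambda]^\ell$ let $S^h$ be the union of these sets over the cells which meet $S$. If $\Gamma$ is a finite union of sets $S\times\{\zeta\}$ with $|\zeta|\le1$, let $\Gamma^h$ be the union of the corresponding sets $S^h\times\{\zeta\}$.

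Given the values of $f$ on a finite set $X$, a *fit to $f$ on $X$* is a function $I_{A'}g'$ for which

$$\|f-I_{A'}g'\|_X+\|g'\|_sh^s \tag{3.8}$$

is at most twice its infimum over $A'\in\mathfrak M$ and $g'\in C^s(\mathbb R^\ell)$. A fit always exists. If the infimum is zero, then $f$ vanishes on $X$ and we can take $g'=0$.

**Lemma 3.3.** *In the approximate case, let $I_{A'}g'$ be a fit to $f$ on $X$. Then $\|g'\|_sh^s\le2\eta$. If $T\in\mathcal T$ and $T(\Gamma^h)\subset X$, then*

$$\|(I_Ag-I_{A'}g')\circ T\|_\Gamma\le C\eta.$$

*Proof.* Comparison with the pair $(A,g)$ shows that (3.8) is at most $2\eta$. This gives the first claim and also $\|I_Ag-I_{A'}g'\|_X\le3\eta$. Now apply Lemma 3.1 and (3.2) on each cell, with $\zeta$ fixed. ∎

## 4 Adaptive case

By (3.3), sampling at height $\zeta$ controls the change of $\gamma$ under the shift by $\zeta v$. The adaptive case is the easier one because, once $\gamma$ is known, a few heights suffice for every $v$. The proof splits a shift at random into two, as in the self-correction method of [1]. Put

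$$\omega(\gamma,x)=\sup_{|u|\le4}|\gamma(u+x)-\gamma(u)|.$$

**Lemma 4.1.** *For every $\gamma\in C^s(\mathbb R^\ell)$ there is a set $Z\subset[-1,1]$ with $\#Z\le C\ln L$ such that for all $v\in[-1,1]^\ell$*

$$\operatorname{osc}(\gamma,v)\le2\max_{\zeta\in Z}\omega(\gamma,\zeta v)+C\|\gamma\|_sh^s.$$

*Proof.* Fix $v$, and let the supremum defining $\operatorname{osc}(\gamma,v)$ be attained at $(u,\sigma)$. The numbers $\zeta$ for which both $\zeta$ and $\sigma-\zeta$ lie in $[-1,1]$ form an interval of length at least one. For each of them

$$\operatorname{osc}(\gamma,v)\le\omega(\gamma,\zeta v)+\omega(\gamma,(\sigma-\zeta)v).$$

So the closed set $S_v=\{\zeta\in[-1,1]:2\omega(\gamma,\zeta v)\ge\operatorname{osc}(\gamma,v)\}$ has measure at least $1/2$.

Take an $h^{\max(s,1)}$-dense subset of $[-1,1]^\ell$ with at most $L^C$ elements. A set of $n$ independent uniform points of $[-1,1]$ misses a given $S_v$ with probability at most $(3/4)^n$. Hence some set $Z$ of at most $C\ln L$ points meets $S_v$ for every $v$ in the dense subset. By (3.1), moving $v$ by at most $h^{\max(s,1)}$ changes $\operatorname{osc}(\gamma,v)$ and $\omega(\gamma,\zeta v)$ by at most $C\|\gamma\|_sh^s$. ∎

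The algorithm has two rounds. In the first we evaluate $f$ on $\bigcup_{T\in\mathcal T}T(\Gamma_0^h)$ and choose a fit $f_0$ on this set. For each $T\in\mathcal T$ we apply Lemma 4.1 to the known function $\gamma_T=f_0(T(\cdot,0))$, obtain a set $Z(T)$, and put

$$\Gamma_T=[-\Lambda,\Lambda]^\ell\times(\{0\}\cup Z(T)).$$

In the second round we evaluate $f$ on $X=\bigcup_{T\in\mathcal T}T(\Gamma_T^h)$. The output $\hat f$ is a fit to $f$ on $X$.

**Theorem 4.2.** *This algorithm uses at most $C_kL^\ell(\ln L)^{2\ell+1}\ln N$ points, chosen in two rounds. In the approximate case it satisfies*

$$\|f-\hat f\|_{[0,1]^N}\le C(\epsilon+\|g\|_sh^s).$$

*Proof.* Each $\Gamma_T^h$ has at most $CL^\ell\ln L$ points, which gives the count.

Apply Proposition 3.2 to $f_1=I_Ag$ and $f_2=\hat f$. Lemma 3.3, used for both fits, and (3.2) give

$$\|G\|_{\Gamma_T}\le C\eta,\qquad\|\gamma-\gamma_T\|_{[-\Lambda,\Lambda]^\ell}\le C\eta,\qquad\|\gamma_T\|_sh^s\le C\eta.$$

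By (3.3) and the first inequality, $\omega(\gamma,\zeta v)\le C\eta$ for $\zeta\in Z(T)$. By the second, the same holds for $\gamma_T$. Lemma 4.1 and the third inequality then give $\operatorname{osc}(\gamma_T,v)\le C\eta$, and hence $\operatorname{osc}(\gamma,v)\le C\eta$. By (3.4) we have $\|f_1-\hat f\|_{[0,1]^N}\le C\eta$. Since $\|f-f_1\|_{[0,1]^N}\le\eta$, the theorem follows. ∎

## 5 Non-adaptive case

We begin with the lower estimate. It holds even if the algorithm is told that $\|g\|_s\le1$ and $\epsilon=h^s$, and it places no restriction on the form of the output.

**Theorem 5.1.** *Let $K\ge2$ and let $X\subset[0,1]^N$ have at most $KL^\ell$ points. Suppose that $\hat f$ depends only on the values of $f$ on $X$. Then there are $f\in C([0,1]^N)$, $A\in\mathfrak M$ and $g$ with $\|g\|_s\le1$ and $\|f-I_Ag\|_{[0,1]^N}\le h^s$ such that*

$$\|f-\hat f\|_{[0,1]^N}\ge c\,h^s\ln\Big(2+\frac{\ln L}{\ln K}\Big).$$

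*Proof.* Put $M=\ln L/\ln K$. A continuous function of norm $h^s$ which vanishes on $X$ cannot be distinguished from its negative, and both are admissible with $g=0$. So an error of $h^s$ is unavoidable. We may therefore assume that $M$ exceeds a large constant depending on $\ell$ and $s$. Then $L\ge2^M$ is large as well.

Define

$$J=\lfloor\tfrac13\ln M\rfloor,\qquad m=\lfloor LJ^{-1/s}\rfloor,\qquad\kappa=K(L/m)^\ell.$$

Since $J\le\ln\ln L$, we have $m\ge\sqrt L$ and

$$Jh^s\le m^{-s}\le2^sJh^s. \tag{5.1}$$

Moreover $3^J\le\sqrt M$ and $M\le2\ln L$, so

$$3^J\ln(C_1\kappa\ln m)\le\sqrt M\,(\ln K+C\ln\ln L)\le\frac{\ln L}{\sqrt M}+C\sqrt{\ln L}\,\ln\ln L\le\tfrac12\ln L.$$

Thus (2.2) holds.

Write $x'=(x_3,\dots,x_{\ell+1})$ and divide $[0,1]^{\ell-1}$ into $m^{\ell-1}$ cubes of side $1/m$. For one of the open cubes, say $Q$ with centre $y_Q$, at most $KL^\ell m^{1-\ell}=\kappa m$ points $x\in X$ have $x'\in Q$. Apply Proposition 2.2 to the points $(mx_1,mx_2)$ coming from these $x$.

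Fix a $C^\infty$ function $\psi$ supported in $(-\frac12,\frac12)^{\ell-1}$ with $0\le\psi\le1=\psi(0)$. For $i=1,2$ put

$$A_ix=\big(\tfrac12\pi_i(x_1,x_2),\,x'\big),\qquad g_i(u,y)=c_1m^{-s}\phi_i(2mu)\,\psi(m(y-y_Q)).$$

If $\ell=1$, we use all of $X$ and omit $x'$, $y$ and $\psi$. Each $A_i$ has $\ell+1$ non-zero columns and norm at most one, so $A_i\in\mathfrak M$. By scaling, $\|g_i\|_s\le1$ for a sufficiently small $c_1=c_1(\ell,s)\le2^{-s}$.

By Proposition 2.2 and (5.1), the functions $f_i=I_{A_i}g_i$ satisfy

$$\|f_1-f_2\|_X\le\frac{c_1m^{-s}}J\le h^s,\qquad\|f_1-f_2\|_{[0,1]^N}=c_1m^{-s}\ge c_1Jh^s.$$

The continuous function

$$f_3=f_2+\max\big(-h^s,\min(h^s,f_1-f_2)\big)$$

is within $h^s$ of $f_2$ and equals $f_1$ on $X$. Both $f_1$ and $f_3$ are admissible and lead to the same output. For one of them the error is at least $(c_1J-1)h^s/2$, and this is at least $c\,h^s\ln(2+M)$ because $M$ is large. ∎

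We now construct sample sets which attain this order. They allow us to move along the direction $v$ in stages, with the precision roughly squared at each stage. Later stages need very many heights, so we cannot afford a full grid at each of them. Lemma 2.3 lets us keep only a sparse periodic part of each grid.

Fix an integer $t\ge7!$ with $2t^{-6}\le\delta_0$, and put

$$t_i=t^{2^i},\qquad\rho_0=1,\qquad\rho_{i+1}=\rho_it_i^{-6}=\rho_it_{i+1}^{-3}\qquad(i\ge0).$$

Let $\Gamma$ be the union of the following sets.

(i) The sets $[-\Lambda,\Lambda]^\ell\times\{\zeta\}$ for $\zeta\in\{0\}\cup Z_t$.

(ii) For each $\mu\in\{1,\frac12,\frac14,\dots\}$ and $i\ge1$ with $\mu\rho_i\ge h$, and each $\zeta\in Z_{t_i}$, the set

$$\Big\{y\in[-\Lambda,\Lambda]^\ell:\operatorname{dist}\Big(\frac{y_1}{\mu\rho_i},\ t_i\zeta\mathbb Z\Big)\le2\Lambda\Big\}\times\{\rho_i\zeta\}.$$

Every index $i$ occurring in (ii) satisfies $t_i\le1/\rho_i\le L$, so

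$$2^i\le\frac{\ln L}{\ln t}. \tag{5.2}$$

In a set from (ii), the coordinate $y_1$ is confined to intervals of length $4\Lambda\mu\rho_i$ whose centres are at least $\mu\rho_it_i/4$ apart. Since $\mu\rho_it_i\le1$, at most $C/(\mu\rho_it_i)$ of these intervals meet $[-\Lambda,\Lambda]$. Since $\mu\rho_i\ge h$, each accounts for at most $C\mu\rho_iL^\ell$ cells. So the set meets at most $CL^\ell/t_i$ cells. Summing over the $2t_i+1$ values of $\zeta$ gives $CL^\ell$ for each pair $(\mu,i)$. There are at most $C\ln^2L$ such pairs, and therefore

$$\#\Gamma^h\le CL^\ell(t+\ln^2L). \tag{5.3}$$

**Proposition 5.2.** *Let $v,w\in[-1,1]^\ell$ with $v_1=|v|$, and let $\gamma\in C^s(\mathbb R^\ell)$ and $G$ satisfy (3.3). Then*

$$\operatorname{osc}(\gamma,v)\le C\ln\Big(2+\frac{\ln L}{\ln t}\Big)\|G\|_\Gamma+C|\gamma|_sh^s.$$

*Proof.* We may assume $v\ne0$. Choose $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\mu\le v_1<2\mu$. Let $q$ be the largest $i\ge1$ with $\mu\rho_i\ge h$, or $q=0$ if there is none. By this choice and (5.2),

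$$\mu\rho_{q+1}<h,\qquad q+1\le C\ln\Big(2+\frac{\ln L}{\ln t}\Big). \tag{5.4}$$

Fix $u$ with $|u|\le3$ and put $\phi(\sigma)=\gamma(u+\sigma v)$. We have to estimate $\phi-\phi(0)$ on $[-1,1]$.

We first choose centres $\sigma_0,\dots,\sigma_{q+1}$. Let $\sigma_0=0$, and suppose that $1\le i\le q$ and $\sigma_{i-1}$ has been chosen. As $\sigma$ runs over $[\sigma_{i-1},\sigma_{i-1}+\rho_{i-1}]$, the number $(u_1+\sigma v_1)/(\mu\rho_i)$ runs over an interval of length at least $\rho_{i-1}/\rho_i=t_i^3$. By Lemma 2.3 with slope $w_1/\mu$, there is a point $\sigma_i$ in this range such that

$$\operatorname{dist}\Big(\frac{u_1+\sigma_iv_1+\rho_i\zeta w_1}{\mu\rho_i},\ t_i\zeta\mathbb Z\Big)\le1\quad\text{for all }\zeta\in Z_{t_i}. \tag{5.5}$$

Put $\sigma_{q+1}=\sigma_q$. Then $|\sigma_{i+1}-\sigma_i|\le\rho_i$ and $|\sigma_i|\le2$ for $0\le i\le q$.

We claim that for $0\le i\le q$, $\zeta\in Z_{t_i}$ and $|\sigma-\sigma_i|\le(H+3)\rho_i$,

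$$|\phi(\sigma)-\phi(\sigma+\rho_i\zeta)|\le2\|G\|_\Gamma. \tag{5.6}$$

By (3.3) this difference is the difference of the values of $G$ at

$$(u+\sigma v+\rho_i\zeta w,\ \rho_i\zeta)\qquad\text{and}\qquad(u+\sigma v+\rho_i\zeta v,\ 0).$$

The first $\ell$ coordinates of both points are bounded by $3+(H+5)+1=\Lambda$. So the second point lies in $\Gamma$, and the first does too if $i=0$. If $i\ge1$, replacing $\sigma_i$ by $\sigma$ changes the fraction in (5.5) by at most $2(H+3)\le2\Lambda-1$. The first point then lies in a set from (ii). This proves (5.6).

Next we join an arbitrary $a\in[-1,1]$ to a point near $\sigma_{q+1}$. Put $a_0=a$, so that $|a_0-\sigma_0|\le\rho_0$. Suppose that $0\le i\le q$ and $|a_i-\sigma_i|\le\rho_i$. Then $|\sigma_{i+1}-a_i|\le2\rho_i$. By Lemma 2.4, at most $H$ steps of the form $\pm\rho_i\zeta$ with $\zeta\in Z_{t_i}$ lead from $a_i$ to a point $a_{i+1}$ with

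$$|a_{i+1}-\sigma_{i+1}|\le\rho_it_i^{-6}=\rho_{i+1}.$$

All points visited during this stage are within $(H+1)\rho_i$ of $\sigma_i$. Denote the final point $a_{q+1}$ by $E(a)$, and let $\delta=2\rho_{q+1}$. If the whole walk is translated by a number $\tau$ with $|\tau|\le\delta$, then (5.6) still applies to every step. Hence

$$|\phi(a+\tau)-\phi(E(a)+\tau)|\le2H(q+1)\|G\|_\Gamma. \tag{5.7}$$

We use (5.7) twice: for the starting point $0$ without translation, and for the starting point $a$ with $\tau=E(0)-E(a)$. The latter is allowed because both end points are within $\rho_{q+1}$ of $\sigma_{q+1}$. The two walks now end at the same point, so $a+\tau$ belongs to the set

$$\Sigma=\{\sigma\in\mathbb R:|\phi(\sigma)-\phi(0)|\le4H(q+1)\|G\|_\Gamma\}.$$

Thus $\Sigma$ comes within $\delta$ of every point of $[-1,1]$.

Since $\delta\le2t^{-6}\le\delta_0$, the interval $[-1,1]$ is a union of subintervals $Q$ of length $2\delta/\delta_0$. In each of them $\Sigma\cap Q$ is $2\delta$-dense. Lemma 3.1 gives

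$$\|\phi-\phi(0)\|_{[-1,1]}\le C\big((q+1)\|G\|_\Gamma+|\phi|_s\delta^s\big).$$

By (3.2) we have $|\phi|_s\le C|v|^s|\gamma|_s$, and $|v|\delta\le4\mu\rho_{q+1}$. The proposition now follows from (5.4). ∎

The non-adaptive algorithm evaluates $f$ on $X=\bigcup_{T\in\mathcal T}T(\Gamma^h)$ and returns a fit $\hat f$ to $f$ on $X$.

**Theorem 5.3.** *For every integer $t\ge2$ there is a non-adaptive algorithm which uses at most $C_kL^\ell(\ln L)^{2\ell}(t+\ln^2L)\ln N$ points and in the approximate case satisfies*

$$\|f-\hat f\|_{[0,1]^N}\le C\ln\Big(2+\frac{\ln L}{\ln t}\Big)(\epsilon+\|g\|_sh^s).$$

*Proof.* Enlarging $t$ so that $t\ge7!$ and $2t^{-6}\le\delta_0$ affects only $C_k$. We may therefore use the algorithm just described. The number of points is bounded by (5.3) and the size of $\mathcal T$.

Apply Proposition 3.2 to $f_1=I_Ag$ and $f_2=\hat f$. Lemma 3.3 gives $\|G\|_\Gamma\le C\eta$ and bounds the last term of (3.4) by $C\eta$. By (3.2) we have $|\gamma|_sh^s\le C\eta$. Since $\Gamma_0\subset\Gamma$, Proposition 5.2 and (3.4) give the required bound for $f_1-\hat f$. It remains to add $\|f-f_1\|_{[0,1]^N}\le\eta$. ∎

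We can now collect the statements announced in the introduction.

**Corollary 5.4.**

*(i) If $K\ge C_k(\ln L)^{4\ell}(\ln N)^2$ with $C_k$ sufficiently large, then the infimum $D$ of the constants of non-adaptive algorithms using at most $KL^\ell$ points satisfies (1.2).*

*(ii) Let $D\ge D_0(\ell,s)$ and $L\ge L_0(D,k,\ell,s)$. The least number $n$ of points used by a non-adaptive algorithm with constant $D$ satisfies*

$$L^{\ell+e^{-CD}}\le n\le L^{\ell+e^{-cD}}\ln N.$$

*(iii) In the exact case, as $L\to\infty$ with $k,\ell,s$ fixed, the error $\|g\|_sh^s$ is achieved non-adaptively with $L^{\ell+o(1)}\ln N$ points.*

*Proof.* (i) The lower estimate is Theorem 5.1, in which $\eta\le2h^s$. For the upper estimate take $t=\lceil\sqrt K\rceil$ in Theorem 5.3. The assumption on $K$ ensures that $t\ge\ln^2L$ and that at most $KL^\ell$ points are used.

(ii) Theorem 5.1 with $K=\max(2,n/L^\ell)$ gives $\ln K\ge e^{-CD}\ln L$. For large $L$ this forces $K>2$, and the lower estimate follows. For the upper estimate take $t=\lceil L^a\rceil$ with $a=\frac12e^{-cD}$. The constant in Theorem 5.3 is then at most $C\ln(2+2e^{cD})$, which is at most $D$ if $c$ is small and $D\ge D_0$. For large $L$ the number of points is at most $L^{\ell+2a}\ln N$.

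(iii) Use Theorem 5.3 with $t=2$, $\epsilon=0$ and $\lceil L\ln L\rceil$ in place of $L$. For large $L$ the error is at most $C(\ln\ln L)(\ln L)^{-s}\|g\|_sh^s\le\|g\|_sh^s$. ∎

## 6 Notes and remarks

The lower estimate also shows that the theorem of [16] depends on the domain being a product, even when the variables are coordinates. Take $\ell=1$, $K=C\ln L$ and $L$ large. The proof of Theorem 5.1 uses only the $2m$ forms $\frac12(x_1+\theta x_2)$ and $\frac12(\theta x_1+x_2)$ with $\theta\in\Theta_m$, where $m\le L$ does not depend on $X$. Together these forms map $[0,1]^2$ bijectively onto a parallelogram $\Omega\subset[0,1]^{N}$ with $N=2m$. On $\Omega$ each of $f_1$ and $f_2$ is a function of a single coordinate. So on this convex domain an algorithm with $O(L\ln N)$ non-adaptive points cannot have a constant smaller than $c\ln\ln L$. We make no claim about the power of adaption for coordinate variables on the cube itself.

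We have proved the upper estimate in (1.2) only when $K$ exceeds the stated powers of $\ln L$ and $\ln N$. We do not know whether $C_kL^\ell\ln N$ non-adaptive points already give a constant of order $\ln\ln L$, or whether the powers of $\ln L$ in Theorem 4.2 can be removed. The factor $(\ln L)^{2\ell}$ in both upper estimates comes only from the treatment of the boundary in Proposition 3.2.

The constants $c$ and $C$ in Corollary 5.4(ii) are far apart, since $H$ is very large. It would be interesting to find the true rate at which the excess exponent decays in $D$, even for Lipschitz ridge functions on the square. For that class we also do not know whether, in the exact case, $n$ non-adaptive points can give an error of order $1/n$. Finally, we have counted only function values and have not addressed the cost of computing a fit.
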